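\documentclass[prb,aps,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Poisson level statistics in ensembles of integrable matrices:\\ sharp thresholds in the coupling and in the number of integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Poisson level statistics for rotationally invariant ensembles of integrable matrices $H(x)=V+xT$ and determine when it sets in. A single $N\times N$ matrix from the orthogonal, unitary or symplectic type-1 ensemble has asymptotically independent exponential spacings if and only if $N|x|\to\infty$. For the real symmetric ansatz ensembles of type $M$ we take a generic coupling and scale the deformation by $o(N^{-1/2}\log^{-2}N)$, which keeps the matrices real. The statistics are then Poisson if and only if the number of integrals $n=N-M$ tends to infinity, however slowly. The growth $n\sim\log N$ suggested by numerics is therefore not needed. The same threshold holds for deformations of order one that obey two norm bounds, when the matrix and the coupling are drawn independently of the family. The proof shows that exchanging two parameters moves one level and leaves its neighbors in place.
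\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

The levels of a generic integrable system are expected to follow Poisson statistics \cite{BT}. The expectation has numerical support \cite{Relano} and known exceptions \cite{Pozsgay}, so a proof requires a definite meaning of ``generic''. Integrable matrix theory, introduced by Yuzbashyan, Shastry and Scaramazza \cite{YSS}, supplies one. Its objects are families of $n=N-M$ nontrivial commuting $N\times N$ matrices $V+xT$ without a common $x$-independent symmetry, called type-$M$ families \cite{Shastry,OWY,OY}. Ref.~\onlinecite{YSS} puts invariant probability measures on all type-1 matrices and on the ansatz matrices \cite{OY} of every type.

That these ensembles have Poisson statistics has so far rested on the numerics and perturbation theory of Ref.~\onlinecite{SSY}. That work found a crossover from Wigner--Dyson statistics centered at $x\sim1/N$, and found that one matrix is representative of the ensemble. It also proposed, with stated caution, that Poisson statistics require $n$ to grow at least as $\log N$. Here we prove Poisson statistics, the crossover scale and the self-averaging. We also show that the true condition on $n$ is $n\to\infty$.

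Rigorous results for other integrable spectra include pair correlations on flat tori \cite{tori} and Poisson laws for lattice points near random curves \cite{Major}. Closer to our problem are the local random energy model theorems \cite{REM}, where the levels are linear in independent couplings. In the present ensembles the coefficients are random matrix eigenvalues, which are rigid. Their number may grow arbitrarily slowly, and for higher types they are correlated with the family itself.

We now define the ensembles. Let $\Lambda$ be drawn from the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$), with eigenvalue density proportional to
\begin{equation}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\beta N\sum_j\lambda_j^2/4}.
\label{gauss}
\end{equation}
Its eigenvalues are $\lambda_1<\dots<\lambda_N$, with Kramers pairs counted once. Components of vectors refer to its eigenvectors $e_j$. Let $c=(c_1,\dots,c_N)$ be an independent \textit{unordered} sample from (\ref{gauss}), and $\gamma$ an independent uniform unit vector. The type-1 ensemble is
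\begin{equation}
V=\mathrm{diag}(c),\qquad T_{ij}=\gamma_i\gamma_j^*\frac{c_i-c_j}{\lambda_i-\lambda_j}\quad(i\ne j),\qquad T\gamma=0.
\label{type1}
\end{equation}

For type $M$ take $\beta=1$, fix $x_0\neq0$ and put $E=\Lambda-x_0\gamma\gamma^T$. Almost surely $\gamma$ is cyclic for $E$, so a matrix commuting with $E$ is determined by its action on $\gamma$. Let $J$ be an independent uniform set of $n=N-M\ge1$ indices. A \textit{deformation} is a real symmetric $\Gamma$ that commutes with $E$ and has $(\Gamma^2-1)\gamma\perp e_j$ for all $j\in J$. The ansatz matrix is given by
\begin{equation}
[E,V]=0,\quad V\gamma=\sum_{j\in J}c_j\gamma_je_j,\quad
[E,T]=\tfrac12[V,\Gamma\gamma\gamma^T+\gamma\gamma^T\Gamma],\quad T(\Gamma+1)\gamma=0.
\label{ansatz}
\end{equation}
In the invariant ensemble of Ref.~\onlinecite{YSS} the remaining $c_j$ determine $\Gamma^2$:
\begin{equation}
(\Gamma^2-1)\gamma=\kappa\sum_{j\notin J}c_j\gamma_je_j.
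\label{invariant}
\end{equation}
Here $\kappa$ is the scale factor that Ref.~\onlinecite{YSS} requires to keep $\Gamma$ real. We omit it from $V$, where it only rescales $H$.

Let $\eta_{(1)}\le\dots\le\eta_{(N)}$ be the levels of $H(x)$. We unfold with the broadened density,
\[
P_h(t)=\frac{h}{\pi(t^2+h^2)},\qquad \rho_h(t)=\frac1N\sum_kP_h(t-\eta_{(k)}),\qquad
s_k=N\rho_h(\eta_{(k)})\,(\eta_{(k+1)}-\eta_{(k)}).
\]
A width $h=h_N$ is \textit{admissible} if $h\to0$ and $Nh\to\infty$. We say that the statistics are \textit{Poisson} if, for every admissible $h$, every $q$ and every bounded continuous $\Phi$,
\begin{equation}
\frac1N\sum_k\Phi(s_{k+1},\dots,s_{k+q})\longrightarrow\int_{\mathbb R_+^q}\Phi(s)\,e^{-s_1-\dots-s_q}\,ds\quad\text{in probability}.
\label{poisson}
\end{equation}
This is a statement about a single matrix. It includes the law $P(s)=e^{-s}$ and the independence of successive spacings.

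\begin{theorem}
\label{thm1}
For $\beta=1,2,4$ and any real sequence $x=x_N$, the type-1 ensemble has Poisson statistics if and only if $N|x|\to\infty$. If $Nx\to0$, all but $o(N)$ levels agree with those of $V$ up to $o(1/N)$, in probability.
\end{theorem}

A fixed nonzero coupling in the units of Ref.~\onlinecite{YSS} has $|x|$ of order $N^{-1/2}$ and lies on the Poisson side. For higher types, call $x$ \textit{generic} if it is drawn from a fixed atomless distribution, independently of everything else.

\begin{theorem}
\label{thm2}
In the invariant type-$M$ ensemble (\ref{ansatz}), (\ref{invariant}), let $\kappa\ge0$ be deterministic with $\omega\equiv\kappa N^{1/2}\log^2N\to0$. Then $\Gamma^2>0$ with probability tending to one. Assume that either

(a) $\Gamma$ is the positive square root and $x\ne x_0$ is fixed, or

(b) the signs of the eigenvalues of $\Gamma$ are chosen by any rule that does not use $(J,c)$, and $x$ is generic.

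\noindent Then the statistics are Poisson if and only if $n\to\infty$.
\end{theorem}

The deformation need not be small if the member of the family is drawn independently of it.

\begin{theorem}
\label{thm3}
Let $\Gamma$ be any random deformation such that $c$ is independent of $(\Lambda,\gamma,J,\Gamma)$. Suppose that $\|\Gamma\gamma\|$ and $(N/n)\sum_{j\in J}(\Gamma\gamma)_j^2$ are bounded in probability. For generic $x$, the matrix (\ref{ansatz}) has Poisson statistics if and only if $n\to\infty$.
\end{theorem}

The second bound follows from the first when $n/N$ stays away from zero. In all three theorems, when (\ref{poisson}) fails it fails for every admissible $h$.

\section{Spectra of type-1 and type-$M$ matrices}
\label{spectra}

\subsection{Exact solution}

The type-1 levels are $x\sum_jc_j|\gamma_j|^2/(\sigma_k-\lambda_j)$, where $\sigma_k$ are the eigenvalues of $\Lambda+x\gamma\gamma^\dagger$ \cite{OWY,YSS}. Ansatz matrices were diagonalized in Ref.~\onlinecite{OY}. We need their spectrum in a similar rank-one form.

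\begin{lemma}
\label{solution}
Put $y=x-x_0\ne0$, $\phi=\gamma+\frac{x}{2y}(\Gamma-1)\gamma$ and $L=\Lambda+y\phi\phi^T$. If $\phi_j\neq0$ for all $j\in J$, then
\[
H(x)=\sum_{j\in J}c_j\,y\gamma_j\phi_j\,(L-\lambda_j)^{-1}.
\]
\end{lemma}

When $\Gamma+1$ is singular, (\ref{ansatz}) does not fix $T$, and we use this solution.

\begin{proof}
Let $a=(\Gamma+1)\gamma/2$, $b=(\Gamma-1)\gamma/2$ and $X=aa^T-bb^T$. The equations for $T$ read $[E,T]=[V,X]$ and $Ta=0$. Expanding gives $L=E+xaa^T+(xx_0/y)bb^T$.

Let $R_j=(\lambda_j-E)^{-1}$. Then $R_j\gamma=e_j/(x_0\gamma_j)$, so $V=\sum_{j\in J}c_jx_0\gamma_j^2R_j$. For $j\in J$ we have $a^TR_jb=\frac14\gamma^TR_j(\Gamma^2-1)\gamma=0$. Since $a-b=\gamma$, it follows that
\[
u_j\equiv a^TR_ja=\frac{a_j}{x_0\gamma_j},\qquad b^TR_jb=\frac1{x_0}-u_j .
\]
The matrix $T_j=R_jXR_j-u_jR_j$ satisfies $[E,T_j]=[R_j,X]$ and $T_ja=0$. Hence $H=\sum_{j\in J}c_jx_0\gamma_j^2H^j$ with $H^j=R_j+xT_j$. Moreover,
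\[
a^TH^j=a^TR_j,\qquad b^TH^j=-\frac y{x_0}b^TR_j,\qquad(\lambda_j-E)H^j=1-xu_j+xXR_j .
\]
Therefore $(\lambda_j-L)H^j=1-xu_j=-y\phi_j/(x_0\gamma_j)$.
\end{proof}

Rescaling $H$ does not affect the spacings, provided $h$ is measured in the new units. We always use units in which typical levels are of order one: we divide $H$ by $\max(1,|x|)$ for type 1 and multiply it by $N/n$ for type $M$. This convention also applies to $h$ in (\ref{poisson}). In every case the levels are then
\begin{equation}
\eta_k=f(\sigma_k)=\sum_{j\in J}A_{kj}c_j,\qquad f(\sigma)=\sum_{j\in J}\frac{c_jw_j}{\sigma-\lambda_j},\qquad A_{kj}=\frac{w_j}{\sigma_k-\lambda_j}.
\label{levels}
\end{equation}
The roots $\sigma_1<\dots<\sigma_N$ are the eigenvalues of $L=\Lambda+y\phi\phi^\dagger$, and they interlace the $\lambda_j$.

For type $M$, $w_j=(N/n)y\gamma_j\phi_j$ and we set $\theta=1$. For type 1 with $x\neq0$ we set $J=\{1,\dots,N\}$, $n=N$, $y=x$, $\phi=\gamma$, $\theta=\min(1,|x|)$ and $w_j=\mathrm{sgn}(x)\theta|\gamma_j|^2$. All three theorems then assert that the statistics are Poisson exactly when
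\begin{equation}
n\theta\to\infty.
\label{threshold}
\end{equation}

We call the random data other than $c$ the \textit{background}. It is independent of $c$. The coefficients $A_{kj}$ depend on $c$ only in Theorem~\ref{thm2}, and there only on $c_l$ with $l\notin J$. In that theorem a superscript $0$ denotes the value at $\kappa=0$ with the same signs. Elsewhere it has no effect. Thus $A^0$ always depends on the background alone.

\subsection{Typical levels}

We write $X\lesssim Y$ if $X/Y$ is bounded in probability as $N\to\infty$, and $X\asymp Y$ if also $Y\lesssim X$. Limits and $o(\cdot)$ of random quantities are in probability. The letter $m$ always denotes an independent uniform index in $\{1,\dots,N\}$.

Let $\nu$ be the semicircle law on $[-2,2]$, $\varrho$ its density, and $\mathcal N(I)$ the number of $c_j$ in an interval $I$. We use three facts, which hold equally for $\lambda$.

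(G1) $\max|c_j|<3$ with probability tending to one, and $|\sum_jc_j|\lesssim1$.

(G2) $\E(\mathcal N(I)-N\nu(I))^2\le C\log(2+N\min(|I|,1))$ for every $I$ (Theorem 7 of Ref.~\onlinecite{NV}).

(G3) $\limsup_N\Prob(c_{(m+1)}-c_{(m)}<\delta/N)\le C\delta^2$, by the classical bulk limit \cite{Mehta}. For $\beta=1$ the smallest gap is $\gtrsim N^{-3/2}$ (Theorem 1 of Ref.~\onlinecite{FTW}).

Divide the line into cells of length $K/N$, with $K$ large and $K=o(N)$. Call a cell \textit{bad} if some interval within it and its two neighbors has $|\mathcal N(I)-N\nu(I)|>K^{2/5}$. Apply (G2) and Chebyshev's inequality on a grid of mesh $K^{2/5}/4N$. This shows that each cell is bad with probability $O(K^{-1/5}\log K)$. Counting the points in the other cells, we see that the bad cells hold a vanishing fraction of the spectrum as $K\to\infty$. Using cells a large constant factor longer, we obtain, simultaneously for $|r|\le K$,
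\begin{equation}
N(c_{(m+r)}-c_{(m)})=\frac r{\varrho(c_{(m)})}+O\!\left(K^{2/5}+\frac{K^2}N\right),
\label{local}
\end{equation}
with an implied constant that is bounded in probability.

Let $\zeta=\theta/n$, and let $i(t)$ be the element of $J$ nearest to $t$ (the smaller one in a tie). Write $i=i(m)$. The next two lemmas are proved in Appendices~\ref{appA} and \ref{appB}.

\begin{lemma}
\label{typical}
(a) $|\sigma_m-\lambda_m|\asymp\theta/N$. All other $\lambda_j$ and $\sigma_j$ are at distance $\gtrsim1/N$ from $\sigma_m$.

(b) $|w_j|\asymp\zeta$ and $w_j/w_j^0\to1$, both for $j$ uniform in $J$ and for $j=i(m+q)$ with deterministic $q=o(N)$. Also $\sigma_m-\sigma_m^0=o(\theta/N)$.

(c) $|\sigma_m-\lambda_i|\asymp\zeta$ and $\sum_{j\in J}(|w_j|+\zeta)^2/(\sigma_m-\lambda_j)^2\lesssim1$. For type $M$, $\sum_{j\in J}\zeta/|\sigma_m-\lambda_j|\lesssim\log N$.

(d) If $n\to\infty$, then $|\eta_m|\lesssim1$, and there is a random $C\lesssim1$ such that $|f(\sigma)-f(\sigma_m)|\ge|\sigma-\sigma_m|/(C\zeta)$ whenever $|\sigma-\sigma_m|\le\zeta/C$.
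\end{lemma}

In particular $|A_{mi}|\asymp1$ and $A_{mi}-A^0_{mi}\to0$.

For $l\notin J$ put $A_{kl}=0$. For $|t|\le3$ let $D_{kl}(t)$ be the sum over $j\in J$ of the absolute changes in $A_{kj}$ when $c_l$ is replaced by $t$. It vanishes unless $l\notin J$ and we are in the setting of Theorem~\ref{thm2}.

\begin{lemma}
\label{influence}
We have $\sup_{l,t}D_{ml}(t)/|t-c_l|=o(1/\log N)$. If $l$ is an independent uniform index, then $\sup_tD_{ml}(t)=o(1/N)$.
\end{lemma}

\section{A criterion for Poisson statistics}
\label{criterion}

In this section $\eta_1,\dots,\eta_N$ are arbitrary random levels, and $m,k$ are independent uniform indices. The other levels, seen from $\eta_m$, form the point process
\[
\xi_N=\sum_{j\ne m}\delta_{N(\eta_j-\eta_m)} .
\]
Papangelou and Kallenberg characterized mixed Poisson processes by the invariance of such a reduced Palm distribution \cite{Palm}. The next proposition uses their idea, and adds a condition that identifies the intensity.

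\begin{proposition}
\label{crit}
The statistics are Poisson if the following three conditions hold.

(A) $|\eta_m|\lesssim1$.

(B) For each $\epsilon>0$ there is a random index set $S$ with $\limsup\Prob(m\notin S)\le\epsilon$, such that $\mathcal E(h)=\E[\one_{m,k\in S}P_h(\eta_m-\eta_k)]$ obeys $\limsup\mathcal E(1/N)<\infty$ and $\limsup[\mathcal E(h)-\mathcal E(h')]\le\epsilon$ for all admissible $h,h'$.

(C) Every subsequential limit in law of $\xi_N$ is translation invariant.
\end{proposition}

\begin{proof}
\textit{Step 1. Neighbors of a typical level are typical.} This step uses only (B). Let $\rho_h^X$ be the part of $\rho_h$ that comes from an index set $X$. The sum of $1/(N\rho_h(\eta_j))$ over the levels in an interval of length $h$ is at most $2\pi h$. Summing over a partition of the line into such intervals gives
\begin{equation}
\E\,\frac{\rho^X_h(\eta_m)}{\rho_h(\eta_m)}\le11\,\Prob(m\in X).
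\label{transport}
\end{equation}
The Fourier transform of $P_h$ is $e^{-h|\tau|}$, so $\mathcal E(h)=\E[\one_{m\in S}\rho_h^S(\eta_m)]$ decreases with $h$. Together with (\ref{transport}) for $X=S^c$, this shows that $\rho_h(\eta_m)\lesssim1$ uniformly in $h\ge1/N$.

A level within $K/N$ of $\eta_m$ contributes at least $1/2\pi K$ to $\rho_{K/N}(\eta_m)$. Hence $\xi_N$ is tight. By (\ref{transport}), this window is also unlikely to contain a member of $X$ when $\Prob(m\in X)$ is small.

\textit{Step 2. The density does not depend on $h$.} For $h\le h'$, Plancherel's theorem gives
\[
\E\|\rho^S_h-\rho^S_{h'}\|_2^2\le\mathcal E(2h)-\mathcal E(2h').
\]
By (A), almost all the mass lies in a fixed bounded interval. So (B) implies $\E\|\rho_h-\rho_{h'}\|_1\to0$ for admissible widths.

Choose an admissible $h''=o(\min(h,h'))$ and a standard Cauchy variable $Z$. Given the levels, $\eta_m+h''Z$ has density $\rho_{h''}$. At that point, therefore, $\rho_h/\rho_{h''}\to1$ and $\rho_{h'}/\rho_{h''}\to1$. Since
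\begin{equation}
|(\log P_h)'|\le1/h,\qquad|(\log\rho_h)'|\le1/h,
\label{lip}
\end{equation}
we conclude that $\rho_h(\eta_m)/\rho_{h'}(\eta_m)\to1$.

\textit{Step 3. Limits are mixed Poisson.} Let $\xi_N\to\xi$ in law along a subsequence. By (A), any fixed number of consecutive spacings at a uniform rank are $\lesssim1/N$. Thus $\xi$ has infinitely many points on each side. By (C) it has none at $0$.

Let $(g_j)_{j\in\mathbb Z}$ be the gaps of $\xi+\delta_0$, with $g_{-1}$ and $g_0$ adjacent to $0$. The sequence is stationary because the rank of $\eta_m$ is uniform. In particular all $g_j>0$. For a translation invariant process the origin is uniform in its gap, given the gap sequence. So $g_0$ is uniform on $[0,g_{-1}+g_0]$, given this sum and all the other gaps.

Swapping two adjacent gaps therefore preserves the law. By de Finetti's theorem the $g_j$ are independent given a common survival function $G$, which is determined by $(g_j)_{j\ge1}$. For $s,t\ge0$,
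\[
G(s)G(t)=\E\Big[\Big(1-\frac{s+t}{g_{-1}+g_0}\Big)_+\,\Big|\,G\Big]=G(s+t)G(0)=G(s+t).
\]
Thus $G(s)=e^{-\mu s}$ for a random $\mu\in(0,\infty)$.

\textit{Step 4. Unfolding.} We have $\rho_{K/N}(\eta_m)=P_K(0)+\int P_K\,d\xi_N$. For $|t|>U\ge K$, $P_K(t)\le(2K/U)P_U(t)$, so Step 1 controls the tails of the integral. Hence it converges to $\int P_K\,d\xi$ jointly with $\xi_N$. As $K\to\infty$, this limit tends to $\mu$.

It follows that $(\xi_N,\rho_h(\eta_m))\to(\xi,\mu)$ in law if $Nh\to\infty$ slowly enough. By Step 2 this holds for every admissible $h$. With (\ref{lip}), the unfolded spacings at a uniform rank converge to independent unit exponentials.

Finally, the average in (\ref{poisson}) differs by $O(R/N)$ from the mean of its moving averages over $R$ terms. Let $N\to\infty$ and then $R\to\infty$. The law of large numbers gives (\ref{poisson}).
\end{proof}

\section{Parameter exchanges}
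\label{exchanges}

We now assume (\ref{threshold}). Condition (A) is part of Lemma~\ref{typical}(d). To prove (B) and (C) we use the invariance of the law of $c$ under permutations. Random transpositions play a similar role in Stein's method for permutation statistics \cite{Bolthausen}.

Exchange $c_j$ and $c_l$, where $j\in J$, and mark the new quantities by primes. By (\ref{levels}),
\begin{equation}
|\eta_k-\eta'_k-A'_{kj}(c_j-c_l)|\le|A_{kl}||c_j-c_l|+3D_{kl}(c_j)\le Z_{kl}\equiv6|A_{kl}|+3\sup_tD_{kl}(t).
\label{swap}
\end{equation}
The same bound holds with $A_{kj}$ in place of $A'_{kj}$. For an independent uniform $l$,
\begin{equation}
Z_{ml}\lesssim1/N.
\label{Z}
\end{equation}
Indeed, Lemma~\ref{influence} bounds the second term. For the first, the event $l\in J$ has probability $n/N$. Conditionally on it, $|w_l|\lesssim1/n$ and $|\sigma_m-\lambda_l|\gtrsim1$. Hence
\[
\Prob(N|A_{ml}|>U)\le U^{-1/2}+\Prob(n|A_{ml}|>U^{1/2}\,|\,l\in J),
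\]
which is small for large $U$.

\subsection{Pairs of levels}

Let $m,k,l$ be independent uniform indices, and exchange $c_i$ with $c_l$, where $i=i(m)$. Define
\[
B=A'_{mi}-A'_{ki},\qquad Y=c'_i-\frac{\eta'_m-\eta'_k}B,\qquad
Q_h=\int P_h(B(t-Y))\,\nu(dt)=\frac{(\varrho*P_{h/|B|})(Y)}{|B|}.
\]
Then $Q_h\le1/|B|$, and (\ref{swap}) gives
\begin{equation}
|\eta_m-\eta_k-B(c'_l-Y)|\le Z_{ml}+Z_{kl}.
\label{difference}
\end{equation}
The index $l$ is independent of $(c',m,k)$ and the background, and these determine $B$ and $Y$.

\begin{lemma}
\label{pairs}
For $0<\epsilon<1/4$ there are a constant $C$ and a random set $S$, with $\limsup\Prob(m\notin S)\le\epsilon$, such that
\[
\E\big[\one_{\mathcal A}\one_{m,k\in S,\,m\ne k}P_h(\eta_m-\eta_k)\big]\le C\zeta+\frac{e^{C/Nh}}{1-2\epsilon}\,
\E\Big[\one_{\mathcal A}\one_{|B|\ge1/C}\Big(Q_h+\frac C{Nh}\Big)\Big].
\]
This holds for all large $N$, all $h\ge1/N$, and all events $\mathcal A$ determined by $m$, $k$ and the background.
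\end{lemma}

\begin{proof}
From each cell of length $K/N$ keep only the lowest $\lfloor N\nu(\mathrm{cell})\rfloor$ values $c_j$, or all of them if there are fewer. Call the resulting set $\mathcal R$. It does not depend on the order of $c$, and
\begin{equation}
\#(\mathcal R\cap I)\le N\nu(I)+K\quad\text{for every interval }I.
\label{trim}
\end{equation}
By (G1) and (G2), the discarded fraction is small for large $K$.

Let $S$ consist of the indices $k$ such that

(i) all other roots are at least $1/C_1N$ away from $\sigma_k$;

(ii) the inequality of Lemma~\ref{typical}(d) holds at $\sigma_k$ with constant $C_1$;

(iii) $|A_{k,i(k)}|\ge1/C_1$ and $|\sigma_k-\lambda_{i(k)}|\le C_1\zeta$;

(iv) $Z_{kl}\le C_1/N$ for all but $\epsilon N$ values of $l$;

(v) $c_{i(k)}\in\mathcal R$.

\noindent Take $S$ empty if $\max|c_j|\ge3$ or, in Theorem~\ref{thm2}, if $\|\Gamma^2-1\|>1/2$ somewhere on $[-3,3]^N$. For large $K$ and $C_1$, Lemma~\ref{typical}, (\ref{Z}) and (\ref{real}) below give $\limsup\Prob(m\notin S)\le\epsilon$.

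Fix $m\in S$ and consider first the $k\in S\setminus\{m\}$ with $|\sigma_k-\sigma_m|\le\zeta/C_1$. By (i) and (ii), the $s$-th of them on either side has $|\eta_k-\eta_m|\ge s/(C_1^2N\zeta)$. Comparing the sum with an integral, we find that they contribute at most $C_1^2\zeta$.

For the other $k\in S$, (iii) gives
\[
|A_{mi}-A_{ki}|=|A_{mi}|\frac{|\sigma_k-\sigma_m|}{|\sigma_k-\lambda_i|}\ge\frac1{C_1(1+C_1^2)}.
\]
By (iv), a fraction at least $1-2\epsilon$ of the indices $l$ have $Z_{ml}+Z_{kl}\le2C_1/N$. For these $l$, $B$ differs from $A_{mi}-A_{ki}$ by at most $2C_1/N$, so $|B|\ge1/C$. By (\ref{lip}) and (\ref{difference}),
\[
P_h(\eta_m-\eta_k)\le e^{C/Nh}P_h(B(c'_l-Y)).
\]
Also $c'_l=c_i\in\mathcal R$ by (v). These pairs therefore contribute at most
\[
\frac{e^{C/Nh}}{1-2\epsilon}\,\E\big[\one_{\mathcal A}\one_{|B|\ge1/C}\one_{c'_l\in\mathcal R}P_h(B(c'_l-Y))\big].
\]
Average over $l$ at fixed $c'$. The superlevel sets of $P_h$ are intervals, so (\ref{trim}) bounds the average of the last two factors by $Q_h+K/\pi Nh$.
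\end{proof}

We now verify (B) with a given tolerance $\epsilon_0$. Choose $\delta>0$ so that $S_0=\{k:|A^0_{k,i(k)}|\ge2\delta\}$ has $\limsup\Prob(m\notin S_0)\le\epsilon_0/2$. Take $\mathcal A=\{m,k\in S_0\}$ and define $\mathcal E$ with the set $S\cap S_0$. The terms $m=k$ add at most $1/\pi Nh$, so Lemma~\ref{pairs} bounds $\mathcal E(1/N)$.

For independent $m$ and $k$ we have $|A'_{ki}|\lesssim\zeta\to0$, and so $B-A^0_{mi}\to0$. Thus $\Prob(\mathcal A,\,|B|<\delta)\to0$. For admissible $h$, Lemma~\ref{pairs} gives
\[
\mathcal E(h)\le\frac{\bar Q}{1-2\epsilon}+o(1),\qquad \bar Q=\E\Big[\one_{\mathcal A}\one_{|B|\ge\delta}\frac{\varrho(Y)}{|B|}\Big]\le\frac1\delta.
\]
For a lower bound fix $h_0>0$. Dropping the restriction to $S$ changes $\mathcal E(h_0)$ by at most $\epsilon/h_0+o(1)$. By (\ref{Z}), (\ref{difference}) and the semicircle law, every admissible $h'$ satisfies
\[
\mathcal E(h')\ge\mathcal E(h_0)\ge\E[\one_{\mathcal A}\one_{|B|\ge\delta}Q_{h_0}]-\epsilon/h_0-o(1).
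\]
As $h_0\to0$ the last expectation approaches $\bar Q$ uniformly in $N$, because $\varrho$ is uniformly continuous. Choosing first $h_0$ and then $\epsilon$ small proves (B).

Fix $K\geq1$ and let $W=\{k:|\eta_k-\eta_m|\le K/N\}$. We also obtain
\begin{equation}
\#W\lesssim1,\qquad\min_{k\in W\setminus\{m\}}|k-m|\gtrsim N.
\label{far}
\end{equation}
The first bound is Step 1 of Proposition~\ref{crit}, which also shows that $W\subset S$ with probability close to one when $\epsilon$ is small. For the second, apply Lemma~\ref{pairs} with $h=K/N$ and $\mathcal A=\{|k-m|\le\delta N\}$. The expected number of such $k\in W\cap S\setminus\{m\}$, on the event $m\in S$, is $O(\delta+\zeta)+o(1)$. Now let $\delta\to0$. Thus levels that are close in energy come from distant roots.

\subsection{Moving a single level}

It remains to prove (C). We use a pole that is far from $\sigma_m$ compared with the pole spacing, but much closer to it than to the roots of the neighboring levels. Put
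\[
p=\log(n\theta)\to\infty,\qquad q=\lceil pN/n\rceil=o(N),\qquad j=i(m+q).
\]
Since $J$ is uniform, $|j-m-q|\lesssim N/n=o(q)$. By (\ref{local}) for $\lambda$ and interlacing, $|\sigma_m-\lambda_j|\asymp q/N$. Lemma~\ref{typical}(b) then gives $|A_{mj}|\asymp\theta/p$ and $A_{mj}/A^0_{mj}\to1$.

Fix $t\ne0$. Let $r'$ be an independent uniform element of $\{1,\dots,\lceil\sqrt p\,\rceil\}$, and put $r=\lfloor t/A^0_{mj}\rfloor+r'$. Let $l$ be the index such that the rank of $c_l$ exceeds that of $c_j$ by $r$, modulo $N$. Exchange $c_j$ and $c_l$.

Neither $j$ nor $r$ depends on $c$. The exchange is a bijection on the orderings of $c$, and its inverse is the same rule with $-r$. It therefore preserves the joint law of $c$, $m$, $r'$ and the background.

By (\ref{threshold}), $|r|\asymp p/\theta$ diverges and is $o(N)$. So (\ref{local}) gives, for $\Delta=c_l-c_j$,
\begin{equation}
N|\Delta|\asymp p/\theta,\qquad NA_{mj}\Delta=t/\varrho(c_j)+o(1).
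\label{shift}
\end{equation}
We claim that every other term in (\ref{swap}) is $o(1/N)$, for all $k\in W$.

First, for $k\in W\setminus\{m\}$, (\ref{far}), interlacing and the semicircle law give $|\sigma_k-\lambda_j|\gtrsim1$. Hence $N|A_{kj}\Delta|\lesssim\zeta p/\theta=p/n\to0$.

Second, as $r'$ varies, the candidates for $l$ form a uniform sample of growing size from the indices other than $j$. With probability tending to one, every interval of $2\delta N$ indices contains at most a fraction $3\delta$ of them. The set $W$ does not depend on $r'$ and has size $\lesssim1$. Thus $\min_{k\in W}|k-l|\gtrsim N$. Given the background, $l$ is uniform among the indices other than $j$, so $|w_l|\one_{l\in J}\lesssim\zeta$ by Lemma~\ref{typical}(b) and (\ref{real}). Hence $N|A_{kl}\Delta|\to0$ for all $k\in W$.

Third, by Step 1 of Proposition~\ref{crit}, the first bound of Lemma~\ref{influence} holds for all $k\in W$. It is needed only when $\theta=1$, and then $N|\Delta|\lesssim\log N$. Hence $ND_{kl}(c_j)\to0$.

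This proves the claim. Applied to the inverse exchange, the same argument covers the levels that lie within $K/N$ of $\eta_m'$ afterwards. For every $k\neq m$ in either window,
\[
N(\eta'_k-\eta'_m)=N(\eta_k-\eta_m)-t/\varrho(c_j)+o(1).
\]
Here $K$ is arbitrary, and $c'_j-c_j\to0$.

Pass to a further subsequence on which $(\xi_N,c_j)\to(\xi,s)$ in law. We have shown that translating $\xi$ by $-t/\varrho(s)$ preserves the joint law of $(\xi,s)$. Taking all rational $t$, the conditional law of $\xi$ given $s$ is almost surely invariant under a dense set of translations, and hence under all. This is (C). The ``if'' parts of Theorems~\ref{thm1}--\ref{thm3} follow.

\section{Few integrals or weak coupling}
\label{converse}

If (\ref{threshold}) fails, then along a subsequence $n$ is constant (type $M$) or $Nx$ is bounded (type 1). In both cases we show that, for a uniform rank $k$ and some $\bar\rho\asymp1$,
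\begin{equation}
N|\eta_{(k\pm K)}-\eta_{(k)}|=K/\bar\rho+o(\sqrt K)
\label{rigid}
\end{equation}
in probability, as $N\to\infty$ and then $K\to\infty$. This excludes (\ref{poisson}) for every admissible $h$. Indeed, (\ref{poisson}) and (\ref{lip}) would make the ratio of the two lengths converge to a ratio of two independent sums of $K$ exponentials. Such a ratio fluctuates on the scale $K^{-1/2}$.

\subsection{Bounded number of integrals}

Here the local spectrum superposes at most $n$ rigid sequences, much as in the analogy drawn in Ref.~\onlinecite{SSY}. Along a further subsequence the poles $\lambda_j$, the residues $c_jw_j$ and $\sigma_m$ converge jointly in law. In the limit the poles are distinct, the residues are nonzero, and $\sigma_m$ is semicircular and independent of $f$. So $f(\sigma_m)$ is almost surely finite, nonzero and not a critical value.

Let $z_a$ be the real solutions of $f(z)=\eta_m$; there are at most $n$. For large $C$, the following holds with probability close to one. All $|z_a|\le C$, and $1/C\le|f'|\le C$ within $1/C$ of each $z_a$. For bounded $t$, the preimage of the interval from $\eta_m$ to $\eta_m+t/N$ consists of intervals that start at the $z_a$ and have lengths $(|t|/|f'(z_a)|+o(1))/N$. Finally, $\sigma_m$ is at least $1/CN$ away from the other roots. Call such $m$ regular.

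Suppose a given cell of length $K/N$ contains one of the $z_a$ of a regular $m$. Then $\eta_m$ lies in the image of that cell, an interval of length at most $CK/N$. So $\sigma_m$ lies in one of $O(n)$ intervals of length at most $C^2K/N$. There are $O(K)$ such regular $m$ per cell.

The bad cells of $\lambda$ form a vanishing fraction of the cells in $[-C,C]$. Hence, with probability close to one, none of them contains a $z_a$. By interlacing, the number of levels between $\eta_m$ and $\eta_m+t/N$ is then
\[
\bar\rho|t|+O(K^{2/5})\quad\text{for }|t|\le K/2C,\qquad\bar\rho=\sum_a\frac{\varrho(z_a)}{|f'(z_a)|}\asymp1 .
\]
Enlarging $K$ by a constant factor and inverting gives (\ref{rigid}).

\subsection{Bounded $Nx$}

For $x=0$, (\ref{rigid}) is (\ref{local}). Otherwise $\sum_jA_{mj}=1$, so
\[
\eta_m-c_m=x\tau_m,\qquad\tau_m=\sum_{j\ne m}\frac{|\gamma_j|^2(c_j-c_m)}{\sigma_m-\lambda_j}.
\]
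We use Boole's identity \cite{Boole}: for $v_j>0$, the set where $|\sum_jv_j/(\sigma-\lambda_j)|>U$ has length $2\sum_jv_j/U$. Apply it with $v_j=|\gamma_j|^2$ and with $v_j=|\gamma_j|^2(c_j+3)$.

By this and (G3), three conditions hold outside an event of probability $O(\delta^2+1/U\delta)+o(1)$. Both gaps adjacent to $\lambda_m$ exceed $\delta/N$. The weight satisfies $N|\gamma_m|^2\le U\delta$. The middle third of each gap contains a point where both sums have modulus at most $U$.

With their $m$-th terms removed, the sums are $O(U)$ at these two points and monotone between them. By Lemma~\ref{typical}(a), $\sigma_m$ lies between them with probability tending to one. Thus $\tau_m=O(U)$. Taking $\delta=U^{-1/3}$, we get
\[
\limsup_N\Prob(|\tau_m|>U)\le CU^{-2/3}.
\]
This proves the last statement of Theorem~\ref{thm1}.

Now discard the indices with $|\tau_j|>K$ from both lists $\eta$ and $c$. They form a fraction $O(K^{-2/3})$, so a typical run of $2K$ consecutive members of either list loses $O(K^{1/3})$ of them. The retained indices have mean displacement $O(K^{1/3}/N)$, and sorting both lists cannot increase it. A typical retained level is therefore within $O(K^{1/3}/N)$ of the retained $c_j$ of the same rank.

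Enclose $\eta_{(k+K)}$ between the retained levels $K\pm\lceil K^{2/5}\rceil$ places above $\eta_{(k)}$, and similarly below. Then (\ref{local}) gives (\ref{rigid}). This completes the proofs of Theorems~\ref{thm1}--\ref{thm3}.

\section{Discussion}

In the ensembles treated here, Poisson statistics are governed by the single condition (\ref{threshold}). Commutativity makes the levels linear in the coefficients of the integrals. Under (\ref{threshold}), one of these coefficients controls a given level and has a negligible effect on its neighbors. The level can then be moved freely relative to them, and only a mixed Poisson process allows this.

Theorem~\ref{thm2}(a) with $\kappa=0$ covers a random combination of $n$ basis matrices of a type-1 family. The scale $\log N$ was first extracted from such combinations in Ref.~\onlinecite{SSY}, using $500\le N\le4000$. Our result confirms that bounded $n$ is not enough, and shows that any divergent $n$ is.

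Several cases remain open. We have not treated the variant of Ref.~\onlinecite{YSS} in which $\Gamma$ is made real by conditioning instead of scaling, or families outside the ansatz. We also give no rates, and we make no claim about correlation functions. These can be dominated by rare clusters of levels near critical values of $f$, which do not affect (\ref{poisson}).

\appendix

\section{Typical roots stay away from the poles}
\label{appA}

\textit{Bounds on $\Gamma$ and $\phi$.} In Theorem~\ref{thm2}, $\Gamma^2-1=\kappa\sum_{j\notin J}c_jx_0\gamma_j^2R_j$. At an eigenvalue $\varepsilon$ of $E$, the $N$ numbers $x_0\gamma_j^2/(\lambda_j-\varepsilon)$ add up to $1$. Omit the one whose $\lambda_j$ is nearest to $\varepsilon$. By (G3) and $\max\gamma_j^2\lesssim\log N/N$, the moduli of the rest add up to $\lesssim N^{1/2}\log^2N$, uniformly in $\varepsilon$. The omitted term then obeys the same bound. Thus, uniformly in $c\in[-3,3]^N$,
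\begin{equation}
\|\Gamma^2-1\|\lesssim\omega,\qquad\|\phi-\phi^0\|\lesssim\|(\Gamma^2-1)\gamma\|\le3\kappa=o(N^{-1/2}).
\label{real}
\end{equation}

In all three theorems, both $\phi$ and $\phi^0$ satisfy
\begin{equation}
\|\phi\|\lesssim1,\qquad\sum_{j\in J}|\phi_j|^2\lesssim n/N,\qquad|\phi_j|\gtrsim N^{-1/2},
\label{phi}
\end{equation}
where in the last bound $j$ is uniform in $J$ or in $\{1,\dots,N\}$. By (\ref{real}) it suffices to check $\phi^0$, and the bounds are clear when $\phi^0=\gamma$. In Theorem~\ref{thm3} the upper bounds follow from the hypothesis. In Theorem~\ref{thm2}(b) they hold because $\Gamma^0\gamma$ is a unit vector independent of $J$. For generic $x$, write $\phi^0_j=(x/y)\gamma_j(y/x+b^0_j/\gamma_j)$. The variable $y/x$ has a fixed atomless law and is independent of $b^0_j/\gamma_j$, which gives the lower bound.

Also, all $\phi_j\ne0$ almost surely. This is clear for type 1 and for generic $x$. In Theorem~\ref{thm2}(a), $\phi_j$ is analytic in $c$ and equals $\gamma_j$ at $c=0$.

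\textit{Proof of Lemma~\ref{typical}(a).} By reflection take $y>0$. Then $\sigma_m$ is the solution in $(\lambda_m,\lambda_{m+1})$ of $F(\sigma)\equiv\sum_j|\phi_j|^2/(\sigma-\lambda_j)=1/y$. By (G1) and (G3) this gap has length $d\asymp1/N$. By Boole's identity its middle third contains a point $\sigma_*$ with $|F(\sigma_*)|\lesssim1$. Every term of $F$ decreases across the gap. Comparing $\sigma_m$ with $\sigma_*$ therefore gives
\[
\frac1{\sigma_m-\lambda_m}\le\frac3d+\frac{1/y+|F(\sigma_*)|}{|\phi_m|^2}\lesssim\frac N\theta,\qquad
\frac1{\lambda_{m+1}-\sigma_m}\le\frac3d+\frac{|F(\sigma_*)|}{|\phi_{m+1}|^2}\lesssim N.
\]
The upper bound on $\sigma_m-\lambda_m$ follows from $\sigma_m-\lambda_m\le d$ and $\sum_k(\sigma_k-\lambda_k)=y\|\phi\|^2$. The same bounds at $m-1$ and interlacing give the rest.

\textit{Proof of (b).} For uniform $j\in J$ use (\ref{real}) and (\ref{phi}). Next, $|i(m+q)-m-q|\lesssim N/n$, and each element of $J$ is within $CN/n$ of at most $2CN/n+1$ integers. So a statement that holds for most elements of $J$ holds for $i(m+q)$. Finally, Lidskii's inequality gives $\sum_k|\sigma_k-\sigma^0_k|\le\|L-L^0\|_1\lesssim\kappa$, where $\|\cdot\|_1$ is the trace norm.

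\textit{Proof of (c).} Put $v_j=|w_j|+\zeta$. By (\ref{phi}), $\sum_{j\in J}v_j\lesssim\theta$. Keep only the roots that are at least $\delta/N$ away from the other roots and $\delta\theta/N$ away from all $\lambda_j$. By (a) this loses a small fraction when $\delta$ is small.

For every $t>0$, at most $3Nt/\delta\theta$ of these roots lie within $t$ of a given pole. Hence the fraction lying within $\delta^2v_j$ of $\lambda_j$, for some $j\in J$, is $\lesssim\delta$. Discard these too. Over the remaining roots,
\[
\frac1N\sum_k\frac{v_j^2}{(\sigma_k-\lambda_j)^2}\le v_j^2\int_{\delta^2v_j}^\infty\frac2{t^3}\frac{3t}{\delta\theta}\,dt=\frac{6v_j}{\delta^3\theta}.
\]
Sum over $j$ and use Markov's inequality. For $\theta=1$ the same count gives $N^{-1}\sum_k|\sigma_k-\lambda_j|^{-1}=O(\delta^{-1}\log(N/\delta))$, and hence the logarithmic bound.

The bound on the sum of squares puts all poles at distance $\gtrsim\zeta$ from $\sigma_m$. For type 1 we have $i=m$, and (a) gives $|\sigma_m-\lambda_i|\lesssim\zeta$. For type $M$ use $|i-m|\lesssim N/n$ and $\sum_k(\lambda_{k+r}-\lambda_k)\le6r$.

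\textit{Proof of (d).} Condition on everything except the order of $(c_j)_{j\in J}$. This fixes $A$. The variance of $\eta_m$ is then at most $18\sum_jA_{mj}^2\lesssim1$. Its mean is $\bar c\sum_jA_{mj}$, where $\bar c$ is the average of these $c_j$. By (G1) and the uniformity of $J$, $|\bar c|\lesssim n^{-1/2}$. Hence $|\eta_m|\lesssim1$.

Write $-\zeta f'(\sigma_m)=\sum_{j\in J}d_jc_j$ with $d_j=\zeta w_j/(\sigma_m-\lambda_j)^2$. By (b) and (c), $|d_i|\asymp1$ and $\sum_j|d_j|\lesssim1$. Exchange $c_i$ with $c_l$ for $l$ uniform in $J$. This preserves the law and adds $d_i(c_l-c_i)+o(1)$ to the sum. The conditional law of $c_l$ tends to $\nu$, which has no atoms. Therefore $\zeta|f'(\sigma_m)|\gtrsim1$. By (c), $\zeta^2|f''|\lesssim1$ within half the distance from $\sigma_m$ to the nearest pole. Taylor's formula completes the proof.

\section{One deformation parameter has a negligible effect}
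\label{appB}

We prove Lemma~\ref{influence}, in the setting of Theorem~\ref{thm2}. Replace $c_l$, $l\notin J$, by $t=c_l+\Delta$, and mark the new quantities by primes. Then
\[
\Gamma'^2-\Gamma^2=\kappa\Delta x_0\gamma_l^2R_l,\qquad\phi'-\phi=\frac x{2y}\kappa\Delta\gamma_l(\Gamma+\Gamma')^{-1}e_l .
\]
The inverse is bounded, by (\ref{real}) and because $\Gamma$ and $\Gamma'$ have the same signs. So, uniformly in $l$, $t$ and $c$,
\begin{equation}
\|\phi'-\phi\|+\|L'-L\|_1\lesssim\kappa|\Delta|\sqrt{\log N/N}=o(1/N).
\label{uniform}
\end{equation}
In particular $\sigma'_m-\sigma_m=o(\zeta)$. Lemma~\ref{typical}(c) then gives
\begin{equation}
D_{ml}(t)\lesssim n|\sigma'_m-\sigma_m|+\sqrt{N\log N}\sum_{j\in J}\frac{\zeta\,|\phi'_j-\phi_j|}{|\sigma_m-\lambda_j|}.
\label{D}
\end{equation}
Inserting (\ref{uniform}), we get $D_{ml}(t)\lesssim\kappa|\Delta|(\sqrt{N\log N}+\log^2N)$. This proves the first statement.

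Now let $l$ be uniform. Lidskii's inequality and (\ref{uniform}) bound the total variation of all the roots, as $c_l$ runs over $[-3,3]$, by $o(1/N)$. Since $m$ is uniform, the first term of (\ref{D}) is $o(n/N^2)$, uniformly in $t$. For the second term,
\[
|\phi'_j-\phi_j|\lesssim\kappa|\gamma_l|\big(|e_j^T\Gamma^{-1}e_l|+\|\Gamma'-\Gamma\|\big).
\]
By the Cauchy--Schwarz inequality, the average of $|\gamma_l\,e_j^T\Gamma^{-1}e_l|$ over $l$ is at most $\|\Gamma^{-1}\|/N$, for every $j$. Lemma~\ref{typical}(a), applied to $E=\Lambda-x_0\gamma\gamma^T$, gives $\|R_l\|\lesssim N$. As $\gamma_l^2\lesssim1/N$, we have $\|\Gamma'-\Gamma\|\lesssim\kappa$. The second term of (\ref{D}) is therefore
\[
\lesssim N^{1/2}\log^{3/2}N\Big(\frac\kappa N+\frac{\kappa^2}{N^{1/2}}\Big)=o(1/N),
\]
uniformly in $t$. This proves the second statement.

\begin{thebibliography}{99}
\bibitem{BT} M. V. Berry and M. Tabor, Proc. R. Soc. Lond. A \textbf{356}, 375 (1977).
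\bibitem{Relano} A. Rela\~no, J. Dukelsky, J. M. G. G\'omez and J. Retamosa, Phys. Rev. E \textbf{70}, 026208 (2004).
\bibitem{Pozsgay} For a recent example and references see B. Pozsgay, \textit{Wigner--Dyson correlations in selected sectors of an integrable spin chain}, arXiv:2611.26263.
\bibitem{YSS} E. A. Yuzbashyan, B. S. Shastry and J. A. Scaramazza, \textit{Rotationally invariant ensembles of integrable matrices}, arXiv:1511.02446.
\bibitem{Shastry} B. S. Shastry, J. Phys. A \textbf{38}, L431 (2005).
\bibitem{OWY} H. K. Owusu, K. Wagh and E. A. Yuzbashyan, J. Phys. A \textbf{42}, 035206 (2009), arXiv:0807.0259.
\bibitem{OY} H. K. Owusu and E. A. Yuzbashyan, J. Phys. A \textbf{44}, 395302 (2011), arXiv:1106.1831.
\bibitem{SSY} J. A. Scaramazza, B. S. Shastry and E. A. Yuzbashyan, Phys. Rev. E \textbf{94}, 032106 (2016), arXiv:1604.01691.
\bibitem{tori} J. Marklof, Ann. Math. \textbf{158}, 419 (2003); A. Eskin, G. Margulis and S. Mozes, Ann. Math. \textbf{161}, 679 (2005).
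\bibitem{Major} Ya. G. Sinai, Adv. Soviet Math. \textbf{3}, 199 (1991); P. Major, Probab. Theory Relat. Fields \textbf{92}, 423 (1992).
\bibitem{REM} A. Bovier and I. Kurkova, Commun. Math. Phys. \textbf{263}, 513 (2006); C. Borgs, J. Chayes, S. Mertens and C. Nair, Random Struct. Algorithms \textbf{34}, 217 (2009).
\bibitem{NV} J. Najnudel and B. Vir\'ag, \textit{Uniform point variance bounds in classical beta ensembles}, arXiv:1904.00858.
\bibitem{Mehta} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, 2004); P. Deift and D. Gioev, \textit{Random Matrix Theory: Invariant Ensembles and Universality} (AMS, 2009).
\bibitem{FTW} R. Feng, G. Tian and D. Wei, \textit{Small gaps of GOE}, arXiv:1901.01567.
\bibitem{Palm} F. Papangelou, in \textit{Stochastic Geometry}, edited by E. F. Harding and D. G. Kendall (Wiley, 1974); O. Kallenberg, Z. Wahrsch. Verw. Gebiete \textbf{27}, 9 (1973).
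\bibitem{Bolthausen} E. Bolthausen, Z. Wahrsch. Verw. Gebiete \textbf{66}, 379 (1984).
\bibitem{Boole} G. Boole, Phil. Trans. R. Soc. Lond. \textbf{147}, 745 (1857).
\end{thebibliography}

\end{document}
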